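# A Converse to Threshold Saturation for Locally Tree-Like Codes on Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial coupling can raise the belief-propagation threshold of a protograph code to a threshold determined by a potential function. It is natural to ask whether another wiring of the same protograph, or a better decoder, could go further.

We prove that this is impossible as long as short cycles are rare. Consider independent finite-alphabet variables, observed through arbitrary memoryless channels on a locally tree-like sequence of covers of a fixed finite graph. We show that the normalized conditional entropy is asymptotically at least minus the potential of every density-evolution fixed point. The covers may be deterministic, and no symmetry or convexity is assumed. For such covers, the potential threshold therefore limits every decoder of (i) protograph codes on binary-input symmetric channels, (ii) random-coset codes on multiple-access channels, and (iii) systematic random-coset codes for the noisy Slepian–Wolf problem.

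## I. Introduction

Spatially-coupled low-density parity-check (LDPC) codes [1] owe their performance to threshold saturation [2], [3]. Yedla, Jian, Nguyen, and Pfister [4] explained this effect for vector recursions. They attached a potential $U$ to density evolution (DE) and showed that coupled belief propagation (BP) succeeds until some fixed point acquires negative potential. Their examples are protograph, multiple-access, and Slepian–Wolf systems with erasures. The method was later carried to binary-input memoryless symmetric (BMS) channels [5], [6].

These are achievability results. The potential is computed from the local structure of a code, and very different codes share that structure: random lifts, coupled chains, and algebraic or greedy constructions of large girth. To regard the potential threshold as a fundamental limit, one needs a converse that covers them all.

Two general converse methods are available. The area theorem [7] applies to any locally tree-like code. However, it follows only the fixed point found by BP, and its bound can be loose when that fixed point jumps more than once. For erasures, counting unknowns and equations gives more [8], but this count has no direct noisy analogue.

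The interpolation method [9]–[12] reaches the other fixed points, but it averages over a random graph. It also needs a convexity property, such as even check degrees, or a restriction on the channel. Convexity can be avoided for mean-field Gaussian models (see, e.g., [13]), and the difficulty of the sparse non-convex case is described in [14]. Bethe bounds for individual graphs are known for log-supermodular models [15], a class that does not contain noisy decoding in general.

In this paper, we prove that
$$\liminf \frac1N H(X\mid Y)\ \ge\ -U(\mathbf x)$$
for every DE fixed point $\mathbf x$ and every locally tree-like sequence of $N$-fold covers of a fixed protograph. The variables are independent with finite alphabets, and the channels are arbitrary and memoryless. To our knowledge, this was not known for deterministic covers even in the case of protograph codes on the binary symmetric channel.

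The proof bounds the entropy of $Y$ by a bits-back argument [16]. An encoder gradually exchanges the outputs for artificial observations of single variables, and a decoder reverses the exchange. If both act locally, then their costs are the same on every tree-like cover. The main step is to show that the artificial observations can be generated locally from fresh noise.

For that step we use stochastic localization [17], which Nam, Sly, and Zhang [18] used to generate the Ising model on a tree from i.i.d. noise. We compare two solutions driven by the same noise, following Yamada and Watanabe [19]. We also recall a more recent use of this two-copy strategy for the Ising model, for which we cannot give a verified reference, and we claim no novelty for the strategy. The other borrowed tools are the tree-graph bound of [20] and the small-perturbation idea of [21].

## II. Single-System Potential

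### A. Notation

Variable nodes are denoted by $v,w$, factor nodes by $a,b,c$, and edges by $e,h$. The edges at a node form the set $\partial v$ or $\partial a$, and $X_e$ is the variable at the end of $e$. Logarithms are natural. The constant $C$ may change from line to line.

When a random variable $Z$ has a specified reference probability measure, $D(Z\mid S)$ denotes the expected relative entropy of its conditional law given $S$ with respect to that measure. Tuples use product references. This quantity obeys the chain rule, and $I(X;Z\mid S)=D(Z\mid X,S)-D(Z\mid S)$.

### B. Density Evolution and the Potential

**Definition 1.** A *system* consists of a finite connected bipartite multigraph $\mathsf G$, called the protograph, together with:

1. a law $p_v$ of full support on a finite alphabet, for each variable $v$;
2. a channel $Q_a$ with inputs indexed by $\partial a$ and a standard Borel output space, for each factor $a$.

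An *$N$-cover* has $N$ copies of each node, and each edge of $\mathsf G$ is replaced by a perfect matching between the copies of its endpoints. On a cover, the $X_v\sim p_v$ are independent, and the $Y_a\sim Q_a(\cdot\mid X_{\partial a})$ are conditionally independent.

A sequence of covers is *locally tree-like* if, for every $R$, the fraction of nodes whose radius-$R$ neighborhood is not a tree tends to zero.

We write $T$ for the universal covering tree of $\mathsf G$. A construction on $T$ is *equivariant* if it commutes with the deck transformations, so that it applies the same rule at all copies of a node.

A *density* at $v$ is a channel with input $X_v$, identified with the law of its posterior vector. Densities form a compact space under weak convergence. We write $\mathsf x\preceq\mathsf x'$ if $\mathsf x$ is degraded with respect to $\mathsf x'$.

**Definition 2.** Let $\mathbf x=(\mathsf x_e)$ and $\mathbf y=(\mathsf y_e)$ be vectors of densities indexed by the edges of $\mathsf G$, with outputs $M_e$ and $Z_e$. In expressions attached to a factor $a$, the inputs $X_e$, $e\in\partial a$, are independent. All outputs are conditionally independent given the inputs.

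For $e=(v,a)$, define the densities
$$g_e(\mathbf x):\ X_e\mapsto (Y_a,M_{\partial a\setminus e}),\qquad f_e(\mathbf y):\ X_v\mapsto Z_{\partial v\setminus e}.$$
The *fixed-point set* is $\mathcal F=\{\mathbf x:\mathbf x=\mathbf f(\mathbf g(\mathbf x))\}$.

**Definition 3.** The *potential* is $U(\mathbf x)=-B(\mathbf x,\mathbf g(\mathbf x))$, where
$$B(\mathbf x,\mathbf y)=\sum_v H(X_v\mid Z_{\partial v})+\sum_a H(X_{\partial a}\mid Y_a,M_{\partial a})-\sum_e H(X_e\mid M_e,Z_e).\tag{1}$$

**Remark 1.** For a protograph code on the erasure channel, $U$ is the potential of [4], measured in nats. In general, $\mathbf f$ and $\mathbf g$ preserve $\preceq$. Moreover, $\mathbf f$, $\mathbf g$, and $B$ are weakly continuous, because combining observations multiplies bounded likelihood vectors. In particular, $\mathcal F$ is compact.

The first lemma extends the monotonicity of the potential in [4] to densities.

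**Lemma 1.** *Suppose that $\mathbf y\preceq\mathbf g(\mathbf x)$ and $\mathbf x\preceq\mathbf f(\mathbf y)$, or that both relations are reversed. Then the iteration $\mathbf y\leftarrow\mathbf g(\mathbf x)$, $\mathbf x\leftarrow\mathbf f(\mathbf y)$ converges to a fixed point $\mathbf x^\infty$ with $-U(\mathbf x^\infty)\ge B(\mathbf x,\mathbf y)$.*

*Proof.* Carry out each update one coordinate at a time. The two relations persist by monotonicity.

Write $\langle\mathsf x,\mathsf y\rangle=H(X\mid M,Z)$. By the chain rule, the part of $B$ that depends on $\mathsf y_e$ is $\langle f_e,\mathsf y_e\rangle-\langle\mathsf x_e,\mathsf y_e\rangle$. The part that depends on $\mathsf x_e$ is $\langle\mathsf x_e,g_e\rangle-\langle\mathsf x_e,\mathsf y_e\rangle$. Hence each update changes $B$ by an expression
$$\langle\mathsf x',\mathsf y'\rangle-\langle\mathsf x',\mathsf y\rangle-\langle\mathsf x,\mathsf y'\rangle+\langle\mathsf x,\mathsf y\rangle=I(M';Z'\mid M,Z)\ge0,$$
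in which $\mathsf x\preceq\mathsf x'$ and $\mathsf y\preceq\mathsf y'$. A monotone sequence of densities converges, since the integrals of continuous convex functions do. Continuity completes the proof. ∎

### C. Reduction to a Stable Fixed Point

**Definition 4.** A system is *soft* if each $Q_a(\cdot\mid x)$ has a density $L_a(x,\cdot)\in[1/C,C]$ with respect to a reference probability measure.

In a soft system, changing one variable changes the posterior weight by a bounded factor. Posterior marginals of bounded sets of variables are therefore bounded away from zero.

For a positive matrix $A$, Birkhoff's coefficient is
$$\tau(A)=\tanh\Big(\tfrac14\max_{i,j,k,l}\log\frac{A_{ik}A_{jl}}{A_{il}A_{jk}}\Big).$$
It is submultiplicative, and it is unchanged by transposition and by positive diagonal scalings. The matrix $A$ contracts Hilbert's projective metric by the factor $\tau(A)$. If $A$ is stochastic, it also contracts the oscillation of a function by this factor [22].

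Given a posterior on $T$ and variables $v\ne w$, let $\tau(v,w)$ be the coefficient of the joint posterior of $(X_v,X_w)$. For arbitrary nodes $x,z$, define $\tau(x,z)$ using the first and last variables on the path between them, and put $\tau(x,z)=1$ if that path has fewer than two variables. Let $d(x,z)$ count the factors strictly between $x$ and $z$.

The posterior is Markov, so $\tau$ is submultiplicative along paths. Softness gives a constant $\kappa<1$ with
$$\tau(x,z)\le\kappa^{d(x,z)}.\tag{2}$$
By scaling invariance, $\tau(x,z)$ involves only the observations in the component of $T\setminus\{x,z\}$ that lies between $x$ and $z$.

**Definition 5.** Let $\mathbf x$ be a fixed point of a soft system. Observe $Y$ in a large ball of $T$, and observe its boundary variables through $\mathbf x$. The law of $\tau(v,w)$ does not depend on the ball, provided that it contains $v$ and $w$. We call $\mathbf x$ *stable* if
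$$A_\ell:=\max_v\sum_{w:\,d(v,w)=\ell}\mathbb E\,\tau(v,w)^2\longrightarrow0\qquad(\ell\to\infty).$$

**Lemma 2.** *Given a system, a fixed point $\mathbf x$, and $\delta>0$, add one factor of degree one at each variable. The enlarged protograph carries a soft system with a stable fixed point $\mathbf x'$ such that $U'(\mathbf x')\le U(\mathbf x)+\delta$ and, on every $N$-cover, $H(X\mid Y')\le H(X\mid Y)+\delta N$.*

*Proof.* First, with probability $\eta$, replace $Y_a$ by an independent sample from the average of $Q_a(\cdot\mid x)$ over $x$. The resulting system is soft. A receiver told the replaced positions and their inputs can simulate $Y$. Thus the conditional entropy grows by at most $CN(\eta+h_2(\eta))$, where $h_2$ is the binary entropy function. Degrading the channels cannot decrease (1) at a given pair of densities. Lemma 1 then gives a fixed point of the soft system whose potential is no larger. We rename it $\mathbf x$.

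Next, let $O_w$ equal $X_w$ with probability $1/2$ and be uniform otherwise. The new factor at $w$ outputs $O_w$ with probability $\lambda$ and an erasure otherwise. For $\lambda=0$, the fixed point extends to the new edges with the same potential. For $\lambda>0$, Lemma 1 shows that DE started there converges to a fixed point $\mathbf x^\lambda$ of potential at most $U(\mathbf x)+C\lambda$.

Let $H_R(\lambda)$ be the entropy of $X_v$ given the outputs in a ball of radius $R$ and boundary observations through $\mathbf x$. Differentiating with respect to each erasure probability gives
$$-H_R'(\lambda)=\sum_w I(X_v;O_w\mid\text{the other observations})\ge C^{-1}\sum_{w\ne v}\mathbb E\,\tau(v,w)^2,$$
where $w$ ranges over interior variables. Here we used Pinsker's inequality and the fact that, for a joint law bounded away from zero, $\tau$ is at most a constant times the distance to the product of the marginals.

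The left side has integral at most $H(X_v)$. As $R\to\infty$, the messages entering any fixed path converge in law to those of $\mathbf x^\lambda$. By Fatou's lemma, $\sum_w\mathbb E\,\tau(v,w)^2$ is finite at $\mathbf x^\lambda$ for almost every $\lambda$. There are finitely many types of $v$, so almost every $\mathbf x^\lambda$ is stable. Take $\eta$ and $\lambda$ small. ∎

## III. The Potential as an Entropy Bound

Until Theorem 1, we fix a soft system and a stable fixed point $\mathbf x$, and we put $\mathbf y=\mathbf g(\mathbf x)$. Constants may depend on these data, but not on the integers $K,k$ introduced below.

### A. Interpolating Systems on the Tree

Choose a Borel map $\nu_e$ that sends the standard Gaussian measure to $\mathsf y_e$. We realize $\mathsf y_e$ as the channel with real output $Z_e$ whose density with respect to the Gaussian measure is
$$L_e(x,z)=\nu_e(z)(x)/p_v(x)\in[1/C,C].$$
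The Gaussian measure is the reference for $Z_e$, and $Z_a$ denotes $Z_{\partial a}$.

On $T$, generate all $X_v$, $Y_a$, $Z_e$, and $M_e$, together with independent uniform *labels* $J_a\in\{1,\dots,K\}$. We regard these as functions of independent *seeds* attached to the nodes.

**Definition 6.** In *scheme $k$*, for $0\le k\le K$, all labels are visible. Factor $a$ shows $Z_a$ if $J_a\le k$ and shows $Y_a$ otherwise.

A factor that receives the densities $\mathbf x$ returns $\mathbf y$ in either case, so $\mathbf x$ is a fixed point of every scheme. If a factor between $v$ and $w$ shows $Z_a$, then $\tau(v,w)=0$, because the likelihood of $Z_a$ is a product. Otherwise $\tau(v,w)$ has the same law as in scheme $0$. Hence the bounds $A_\ell$ hold in all schemes.

For $e=(v,a)$, let $T_e$ be the component of $T\setminus e$ that contains $v$. Depth in $T_e$ is counted in factors.

**Lemma 3.** *For each scheme there are equivariant messages $m_e$, each a function of the seeds in $T_e$, that satisfy the BP equations. The pair $(X_v,m_e)$ has the law of an input and its posterior under $\mathsf x_e$. Moreover,*
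$$m_e=\mathbb P(X_v=\cdot\mid\mathcal S_e),$$
*where $\mathcal S_e$ is generated by the labels, shown outputs, and rootward messages in $T_e$.*

*Proof.* Let $m_e^R$ be computed by BP from the observations $M_h$ at depth $R$. Condition on the variables, labels, and outputs in the top $R$ levels. For $R'>R$, the messages $m_e^R$ and $m_e^{R'}$ are the same function of their inputs at depth $R$. In both cases these inputs are conditionally independent, with the same conditional laws.

Resampling the input at $w$ changes the result by at most $C\tau(v,w)$. The Efron–Stein inequality therefore gives $\mathbb E|m_e^R-m_e^{R'}|^2\le CA_R$. The $L^2$ limits have the stated laws and satisfy the BP equations.

Finally, the labels and shown outputs in the top $R$ levels, together with the messages at depth $R$, generate $\sigma$-fields that increase to $\mathcal S_e$. The posterior of $X_v$ given each of them is $m_e$. ∎

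**Definition 7.** The *state* $S^k$ consists of all labels, shown outputs, and messages of scheme $k$.

Fix $k\ge1$ and $j\in\{k-1,k\}$, and call $a$ *active* if $J_a=k$. In scheme $j$, an active factor hides one of $Y_a,Z_a$. A *refinement* of $S^j$ assigns to each factor, nonrandomly, a channel through which its hidden output is observed if it is active. Its message $\tilde m_e$ is the posterior of $X_v$ given $\mathcal S_e$ and the extra observations in $T_e$.

When active factors show both outputs, we write $m_e^+$ for the messages. In that case, $S^+$ denotes the collection of labels, shown outputs, and messages $m^+$.

The state is determined by the labels and outputs in any ball together with the fields $\mathcal S_h$ of the subtrees entering that ball. These subtrees have independent seeds. It follows that, in any refinement, the messages $\tilde m$ satisfy the BP equations and the posterior of $X$ is the Markov field that they define.

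We also need an independence property. Cut a finite subtree into paths $[x_i,z_i]$ that meet only at their endpoints. Given the variables at these endpoints, the coefficients $\tau(x_i,z_i)$ depend on disjoint sets of seeds. Since the priors have full support,
$$\mathbb E\prod_i\tau(x_i,z_i)^2\le\prod_i C_0\,\mathbb E\,\tau(x_i,z_i)^2,\qquad C_0=\big(\min_{v,x}p_v(x)\big)^{-2}.\tag{3}$$

**Lemma 4.** *There is $\rho<1$ such that the following hold for all large $K$.*

1. *In every refinement, $\mathbb E|\tilde m_e-m_e|^2\le C/K$.*
2. *In every refinement, $\sum_{w:\,d(v,w)=n}\mathbb E\,\tau(v,w)^2\le C\rho^n$.*
3. *The law of $S^+$ is the same for $j=k-1$ and $j=k$. In both cases, $S^j$ is an equivariant function of $S^+$.*

*Proof.* Consider a refinement that shows nothing extra in the top $\ell$ levels of $T_e$. Suppose that $\mathbb E|\tilde m_h-m_h|^2\le g$ for every rootward message at depth $\ell$.

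Reveal the extra observations one subtree $T_h$ at a time. The posterior at the root is a martingale. Its increment for the subtree rooted at $w$ is at most $C\tau(v,w)|\tilde m_h-m_h|$, and these two factors are independent given $X_w$. Also, $\tau(v,w)^2$ is a Lipschitz function of the messages at depth $\ell$. Orthogonality of the increments gives
$$\mathbb E|\tilde m_e-m_e|^2\le C\,(A_\ell+C_\ell\sqrt g)\,g,\tag{4}$$
where $C$ does not depend on $\ell$. Fix $\ell$ and $g_0>0$ so that $C_0A_\ell\le1/4$ and the right side of (4) is at most $g/2$ whenever $g\le g_0$.

For claim 1, let $g_n$ be the largest mean-square deviation over $e$ when hidden outputs are shown only in the top $n\ell$ levels of $T_e$. The top $\ell$ levels contain an active factor with probability at most $C_\ell/K$. Hence $g_0'=0$ at $n=0$, and the deviations satisfy
$$g_{n+1}'\le g_n'/2+C_\ell/K\quad\text{as long as }g_n'\le g_0,$$
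where the prime distinguishes this sequence from the threshold $g_0$. For large $K$, induction gives $g_n'\le2C_\ell/K$ for all $n$. Martingale convergence gives the claim for $m^+$, and Jensen's inequality gives it for every other refinement.

For claim 2, claim 1 shows that the sum at distance $\ell$ is at most $A_\ell+C_\ell/\sqrt K$. This is at most $1/(2C_0)$ for large $K$. Cut longer paths into blocks of length $\ell$ and apply (3).

For claim 3, the law of $(X_v,m_e^+)$ is the limit of DE started at $\mathbf x$, for the system in which active factors show both outputs. This description does not involve $j$. The laws of the incoming messages determine the law of $S^+$ in each ball, which proves the first assertion.

To recover $m_e$, run BP for scheme $j$ from the messages $m^+$ at depth $n\ell$. The result is the message of the refinement that shows hidden outputs only below that depth. By (4), its mean-square distance from $m_e$ is at most $2^{-n}g_0$. ∎

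From now on, $K$ is large enough for Lemma 4. Fix $\theta>1$ with $\theta\rho<1$ and $\theta\kappa^2\le1$, and define
$$\chi_a=\sum_b\theta^{d(a,b)}\tau(a,b)^2.$$

**Lemma 5.** *There is $\gamma>0$ such that $\mathbb E\,e^{\gamma\chi_a}\le2$ in every refinement.*

*Proof.* We follow the tree-graph argument of [20]. Put $\omega(x,z)=\theta^{d(x,z)}\tau(x,z)^2$. By (2), $\omega\le1$, and $\omega(x,z)\le\omega(x,z')\,\omega(z',z)$ for every $z'$ on the path. Lemma 4 gives $\sup_x\sum_z\mathbb E\,\omega(x,z)\le C$.

The subtree spanned by $a,b_1,\dots,b_n$ is the image of a rooted binary tree with $n$ labeled leaves and $2n-1$ edges. Each edge maps to a path, which may be trivial. The product $\prod_i\omega(a,b_i)$ is at most the product of $\omega$ over these paths.

There are at most $2^nn!$ such binary trees. Applying (3) and summing over the positions of their vertices gives $\mathbb E\chi_a^n\le C^nn!$. Take $\gamma=1/(2C)$. ∎

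### B. Generating the Artificial Observations

Take $j=k-1$. For each edge $e$ at an active factor, let $V_e(t)$, $0\le t\le1$, be a Brownian bridge from $0$ to $Z_e$. Given $X$, this path has density $L_e(X_e,V_e(1))$ with respect to Wiener measure. It is therefore a Brownian motion with drift $u_e(t,X_e,V_e(t))$, where
$$u_e(t,x,z)=\partial_z\log\mathbb E\,L_e\big(x,z+\sqrt{1-t}\,\xi\big),\qquad \xi\sim\mathcal N(0,1).$$
On any interval $[0,t_0]$ with $t_0<1$, this drift is bounded and Lipschitz in $z$. At inactive factors, let $V_e$ be an independent Brownian motion and put $u_e=0$.

Collect the coordinates at $a$ into vectors $V_a$ and $u_a$. Let $\mathcal H_t$ be generated by $S^{k-1}$ and all the paths up to time $t$. For each $t$, this is a refinement of $S^{k-1}$. Define
$$\bar u_a(t)=\mathbb E[u_a\mid\mathcal H_t],\qquad W_a(t)=V_a(t)-\int_0^t\bar u_a(s)\,ds.$$
By Lévy's characterization, the *innovations* $W_a$ are independent $\mathcal H_t$-Brownian motions. In particular, they are independent of $S^{k-1}$.

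**Lemma 6.** *For every factor $a$,*
$$\tfrac12\,\mathbb E\Big[\int_0^1|\bar u_a|^2dt\ \Big|\ J_a=k\Big]\le D(Z_a\mid Y_a,M_{\partial a})+C/\sqrt K.$$

*Proof.* Add the complete paths of all other factors to the filtration. By Jensen's inequality, this can only increase the left side. By Girsanov's formula, the enlarged quantity equals $D(Z_a\mid Y_a,m^+_{\partial a})$. This is the expectation of a function of $Y_a$ and the incoming messages that is uniformly Lipschitz in the messages. Lemma 4 lets us replace $m^+$ by $m$ at a cost of $C/\sqrt K$. ∎

The next lemma is the main step. It states that the observations contain no randomness beyond the state and their innovations.

**Lemma 7.** *For each $t\le1$, the paths $V[0,t]$ are an equivariant measurable function of $S^{k-1}$ and $W[0,t]$.*

*Proof.* By continuity, it suffices to work on $[0,t_0]$ with $t_0<1$. Constants may now depend on $t_0$.

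*Step 1: the filtering equation.* Let $\mu_a(t)$ be the law of $X_{\partial a}$ given $\mathcal H_t$. We claim that
$$d\mu_a=\sum_cG_{ac}\,dW_c,\qquad G_{ac}=\operatorname{Cov}\big(\mathbf 1\{X_{\partial a}=\cdot\},\,u_c\mid\mathcal H_t\big).\tag{5}$$
If only finitely many paths are observed, this is the standard filtering equation [23], with the innovations of that smaller filtration. Let the observed set increase to all factors. Each fixed stochastic integral converges in $L^2$, by martingale convergence and boundedness of the drifts. The terms with $d(a,c)>R$ have total variance at most $C\rho^R$, uniformly in the observed set, by Lemma 4. This proves (5).

*Step 2: two copies.* Let $(V,\mu)$ and $(V',\mu')$ be conditionally independent copies given $(S^{k-1},W)$. Their joint law is invariant under deck transformations. Since the future increments of $W$ are independent of $\mathcal H_t$, the process $W$ remains Brownian in the joint filtration. As in [19], it is enough to show that $V=V'$.

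Put $\Delta_a=\max\{|\mu_a-\mu_a'|,|V_a-V_a'|\}$. This is bounded, because $V_a-V_a'$ is the integral of a bounded function.

For $c\ne a$, let $a=a_0,\dots,a_n=c$ be the factors on the path. The Markov property gives
$$G_{ac}=P_0P_1\cdots P_n.$$
Here $P_n$ is the conditional mean of $u_c$ given the last variable on the path, $P_1,\dots,P_{n-1}$ are the transition matrices between consecutive variables, and $P_0$ takes the covariance with $\mathbf 1\{X_{\partial a}=\cdot\}$.

Each $P_i$ is a bounded Lipschitz function of $(\mu_{a_i},V_{a_i})$. On functions modulo constants, a product of consecutive transition matrices has norm at most the corresponding coefficient $\tau$. Replacing one matrix at a time therefore gives
$$|G_{ac}-G_{ac}'|\le C\sum_{b\in[a,c]}\tau(a,b)\,\Delta_b\,\tau'(b,c).$$
This also holds for $c=a$. By the Cauchy–Schwarz inequality,
$$\sum_c|G_{ac}-G_{ac}'|^2\le C\sum_b\Lambda_{ab}\Delta_b^2,\qquad
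\Lambda_{ab}=\sum_{c:\,b\in[a,c]}(d(a,c)+2)\,\tau(a,b)^2\tau'(b,c)^2.\tag{6}$$

*Step 3: row and column sums.* Let $r_a=\sum_b\Lambda_{ab}$ and $s_b=\sum_a\Lambda_{ab}$. We claim that, for some $\beta<1$ and all $n\ge2$, their $L^n$ norms satisfy
$$\|r_a\|_n\le Cn^\beta,\qquad\|s_b\|_n\le Cn^2.\tag{7}$$
Only the marginal law of each copy will be used. The second bound follows from $s_b\le C\chi_b\chi_b'$ and Lemma 5.

For the first bound, let $\chi'_{b|a}$ be the part of the sum $\chi_b'$ over those $c$ with $b\in[a,c]$. Let $d_*\ge2$ bound the degrees. There are at most $d_*^{2i+2}$ factors $b\ne a$ with $d(a,b)=i$. Their variables $\chi'_{b|a}$ depend on disjoint subtrees and are thus independent.

Choose $q$ with $e^{-\gamma q}\le d_*^{-2}$, and put
$$E_i=\sum_{b\ne a:\,d(a,b)=i}\big(\chi'_{b|a}-q(i+1)\big)_+.$$
Lemma 5 gives
$$\mathbb E\,e^{\gamma E_i}\le\big(1+2d_*^{-2i-2}\big)^{d_*^{2i+2}}\le e^2.$$
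With $\theta_1=\sqrt\theta$, inequality (2) yields
$$\tilde r_a:=\sum_b\theta_1^{d(a,b)}\tau(a,b)^2\chi'_{b|a}\le\chi_a'+C\chi_a+\sum_{i\ge0}(\theta_1\kappa^2)^iE_i.$$
Since $\theta_1\kappa^2<1$, it follows that $\|\tilde r_a\|_n\le Cn$.

The terms of $r_a$ with $d(a,c)=i$ sum to at most
$$C(i+2)^2\min\{d_*^{2i},\,\theta_1^{-i}\tilde r_a\}\le C(i+2)^2\big(d_*^{2(1-\beta)}\theta_1^{-\beta}\big)^i\,\tilde r_a^{\,\beta}.$$
For $\beta$ close enough to $1$, this is summable in $i$. Thus $r_a\le C\tilde r_a^{\,\beta}$, and (7) follows.

*Step 4: uniqueness.* Fix an even integer $p$ with $(1-\beta)(p-2)\ge2$. Let $\sum^*$ denote a sum over one copy in $T$ of each factor of $\mathsf G$, and put
$$\phi(t)=\sum\nolimits_a^*\mathbb E\big(|\mu_a-\mu_a'|^p+|V_a-V_a'|^p\big).$$
The derivative of $V_a-V_a'$ has norm at most $C\Delta_a$. Itô's formula, (5), and (6) give
$$\phi(t)\le C\int_0^t\Big(\phi+\sum\nolimits_a^*\mathbb E\sum_b\Lambda_{ab}\Delta_a^{p-2}\Delta_b^2\Big)ds.$$

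For every $\lambda>0$, we have $\Delta_a^{p-2}\Delta_b^2\le\lambda^2\Delta_a^p+\lambda^{2-p}\Delta_b^p$. Invariance lets us replace $\sum_a^*\sum_b$ by $\sum_b^*\sum_a$ under the expectation. By Hölder's inequality, (7), and boundedness of $\Delta$, the double sum is at most
$$\lambda^2\sum\nolimits_a^*\mathbb E[r_a\Delta_a^p]+\lambda^{2-p}\sum\nolimits_b^*\mathbb E[s_b\Delta_b^p]\le C\big(\lambda^2n^\beta+\lambda^{2-p}n^2\big)\phi^{1-1/n}.$$

Taking $\lambda^2=n^{1-\beta}$ gives
$$\phi(t)\le Cn\int_0^t\phi(s)^{1-1/n}\,ds,$$
with $C$ independent of $n$. Hence $\phi(t)\le(Ct)^n$ for all $n\ge2$, and $\phi$ vanishes on $[0,1/(2C)]$. Repeating the argument covers $[0,t_0]$. ∎

### C. The Entropy Bound

**Theorem 1.** *For every system and every locally tree-like sequence of $N$-covers,*
$$\liminf\frac1NH(X\mid Y)\ \ge\ -\min_{\mathbf x\in\mathcal F}U(\mathbf x).$$

*Proof.* By Lemma 2, it suffices to prove the bound for a stable fixed point of a soft system. Below, sums in the local quantities $Z$ and $M$ range over $\mathsf G$.

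*Step 1: the encoder on the tree.* Start with $\hat S^0=S^0$. Give each factor a Brownian motion $W_a$ on $[0,K]$, independent of all seeds.

At stage $k$, apply the map of Lemma 7 to $\hat S^{k-1}$ and the increments of $W$ on $[k-1,k]$. This produces outputs $\hat Z_a$ for $J_a=k$, whose joint law with $\hat S^{k-1}$ is that of the true outputs with $S^{k-1}$. Form the corresponding state $\hat S^+$. Then apply the recovery map of Lemma 4 with $j=k$, and call the result $\hat S^k$.

The law of $S^+$ does not depend on $j$. By induction, therefore,
$$\big(\hat S^k,(Y_a)_{J_a=k}\big)\ \overset{d}{=}\ \big(S^k,(Y_a)_{J_a=k}\big).\tag{8}$$
For the same reason, the left side of (8) determines $\hat S^+$, which in turn determines $\hat S^{k-1}$. In scheme $K$, the messages are functions of the shown outputs alone. Downward induction now shows that
$$\hat S^k\ \text{is an equivariant function of}\ \big(J,\hat Z,(Y_b)_{J_b>k}\big).\tag{9}$$

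The construction also gives
$$\hat Z_a=W_a(J_a)-W_a(J_a-1)+\int_{J_a-1}^{J_a}\hat u_a(t)\,dt,\tag{10}$$
where $\hat u_a(t)$ is an equivariant function of the seeds and of $W[0,t]$. Lemma 6 bounds its energy.

*Step 2: the encoder on a cover.* Replace $\hat u_a$ by its conditional expectation given the seeds and Brownian motions within distance $R$ of $a$. The new drift is still adapted, and its energy is no larger. The resulting outputs $\hat Z_a^R$ converge to $\hat Z_a$ in $L^2$ as $R\to\infty$.

Run this local rule on a cover, using zero drift wherever the required neighborhood is not a tree. The law of a Brownian motion plus an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [24]. Apply this conditionally on the seeds. Convexity, data processing, and Lemma 6 give
$$D(\hat Z^R\mid Y,J)\le N\sum_aD(Z_a\mid Y_a,M_{\partial a})+CN/\sqrt K.\tag{11}$$

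*Step 3: the decoder.* On $T$, let $\pi_a$ be the marginal at $a$ defined by the state $\hat S^{J_a}$. Predict $Y_a$ with the density
$$q_a(y)=\sum_x\pi_a(x)L_a(x,y).$$
By (8), $\mathbb E\log q_a(Y_a)=D(Y_a\mid Z_a,M_{\partial a})$. By (9), $\pi_a$ depends only on $J$, $\hat Z$, and the outputs $Y_b$ with larger labels.

Fix $\delta>0$. Approximate $\pi_a$ in probability by a probability vector that depends on finitely many of these variables and is continuous in $\hat Z$. By softness, we can arrange that $\mathbb E\log q_a(Y_a)$ changes by at most $\delta$. For large $R$, replacing $\hat Z$ by $\hat Z^R$ changes it by at most another $\delta$.

Use these predictors on the cover, with uniform $\pi_a$ at the $o(N)$ exceptional factors. For fixed $(J,\hat Z^R)$, their product is a probability density in $Y$, as one sees by integrating in increasing order of labels. Nonnegativity of relative entropy gives
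$$D(Y\mid\hat Z^R,J)\ge N\sum_aD(Y_a\mid Z_a,M_{\partial a})-C\delta N-o(N).\tag{12}$$

On $T$, the vector $\hat Z_{\partial v}$ has the law of $Z_{\partial v}$, by (8) with $k=K$. Relative entropy is lower semicontinuous, and it is superadditive for a product reference. For large $R$, this gives
$$D(\hat Z^R\mid J)\ge N\sum_vD(Z_{\partial v})-C\delta N-o(N).\tag{13}$$

*Step 4: the balance.* Since $Y$ is independent of $J$, the chain rule gives
$$D(Y)=D(\hat Z^R\mid J)+D(Y\mid\hat Z^R,J)-D(\hat Z^R\mid Y,J).$$
At a single factor, it gives
$$D(Y_a\mid Z_a,M_{\partial a})-D(Z_a\mid Y_a,M_{\partial a})=D(Y_a\mid M_{\partial a})-\sum_{e\in\partial a}D(Z_e\mid M_e).$$
Insert (11)–(13), pass to the limit along the covers, and then let $\delta\to0$ and $K\to\infty$. We obtain
$$\liminf\frac{D(Y)}N\ge\sum_vD(Z_{\partial v})+\sum_aD(Y_a\mid M_{\partial a})-\sum_eD(Z_e\mid M_e).$$

Finally, $D(Y\mid X)=N\sum_aD(Y_a\mid X_{\partial a})+o(N)$ and $\sum_vD(Z_{\partial v}\mid X_v)=\sum_eD(Z_e\mid X_e)$. Therefore,
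$$\limsup\frac{I(X;Y)}N\le\sum_vI(X_v;Z_{\partial v})+\sum_aI(X_{\partial a};Y_a\mid M_{\partial a})-\sum_eI(X_e;Z_e\mid M_e).$$
The right side equals $\sum_vH(X_v)-B(\mathbf x,\mathbf y)$, which proves the theorem. ∎

**Remark 2.** The restriction on short cycles cannot be dropped. Let $X_1$ be uniform on $\{\pm1,\pm3\}$ and $X_2$ be uniform on $\{\pm2\}$. Take two factors with outputs $\operatorname{sign}(X_1+X_2)$ and $\operatorname{sign}(X_1-X_2)$. These are independent uniform bits, so $N$ disjoint copies of $\mathsf G$ have conditional entropy $N\log2$.

For uninformative $\mathbf x$, however, $B(\mathbf x,\mathbf g(\mathbf x))$ equals $\log2$ plus the mutual informations between the two messages entering each variable. At $X_1$, these messages have correlation $1/2$. Lemma 1 then gives a fixed point with $-U>\log2$.

## IV. Applications

For a family of systems indexed by a channel parameter $\varepsilon$, define the *potential threshold* as in [4]:
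$$\varepsilon^*=\sup\Big\{\varepsilon:\min_{\mathbf x\in\mathcal F(\varepsilon)}U(\mathbf x;\varepsilon)\ge0\Big\}.$$
We now treat the three examples of [4] with general noise.

### A. Protograph Codes on BMS Channels

Let the variables be uniform bits, and let each check output the parity of its inputs. Attach a factor of degree one to each transmitted bit to represent the channel. By channel symmetry, every coset has the same conditional entropy. Thus $H(X\mid Y)$ is the entropy of a uniform codeword given the channel output, and Definition 2 is the usual protograph DE.

**Corollary 1.** *Fix a protograph and a family of BMS channels, and let $\varepsilon>\varepsilon^*$. Along every locally tree-like sequence of covers, the bit-error rate of every decoder, averaged over all variables including punctured ones, has positive lower limit. This remains true if $o(N)$ bits are revealed to the decoder.*

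*Proof.* Revealing $o(N)$ bits lowers the conditional entropy by $o(N)$. Apply Theorem 1 and Fano's inequality. ∎

**Remark 3.** The corollary applies to every construction whose girth tends to infinity. It also applies to random lifts, which are locally tree-like in probability, with no condition on the check degrees.

A tail-biting coupled chain of length $L$ and width $w$ is also a cover, and termination amounts to revealing a fraction $O(w/L)$ of its variables. Consequently, no coupling pattern with few short cycles passes $\varepsilon^*$ as $w/L\to0$. Wherever threshold saturation holds, such as in the settings of [4], coupled BP attains the best threshold available to any locally tree-like cover with any decoder.

### B. Multiple-Access Channels

Take one protograph for each user. Join the bits sent in the same channel use by a factor that carries an arbitrary memoryless multiple-access channel, such as the Gaussian one. Revealing the syndromes of independent uniform words is equivalent to letting each user transmit from a uniformly random coset known to the receiver. This is a system in the sense of Definition 1, and its DE describes joint BP decoding.

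**Corollary 2.** *If this system has a fixed point of negative potential, then no locally tree-like sequence of covers of the joint protograph has vanishing average bit-error rate with random cosets, under any joint decoder.*

*Proof.* Apply Theorem 1 and Fano's inequality to the bits of all users. ∎

### C. The Noisy Slepian–Wolf Problem

Two correlated memoryless sources are encoded separately and sent over memoryless channels [25]. Treat each pair of source bits as one variable with the joint source law. Each check reads the appropriate coordinate, and the parity bits are independent and uniform before the syndromes are revealed.

Assume that each encoder is systematic, meaning that its parity columns form a basis for the column space of its check matrix. The syndromes are then independent of the sources and select random cosets. The parity bits are determined by the sources and syndromes, so $H(X\mid Y)$ is the residual entropy of the sources.

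**Corollary 3.** *If this system has a fixed point of negative potential, then no locally tree-like sequence of covers, with systematic encoders and random cosets, allows the sources to be recovered with vanishing symbol-error rate.*

*Proof.* Apply Theorem 1 and Fano's inequality to the source pairs. ∎

## V. Conclusions

The potential used in [4] to analyze a coupled decoder also bounds the performance of the optimal decoder. For a fixed protograph with independent finite-alphabet variables and memoryless observations, every DE fixed point gives a lower bound on the conditional entropy of every locally tree-like sequence of covers. Thus the potential threshold is a limit imposed by the local structure, whether the code is random, coupled, or explicit.

The result is a converse only. We have not proved matching achievability for every system in Definition 1, and the argument gives no explicit rate of convergence in the girth.
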